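\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\eps{\varepsilon}
\def\E{\mathbb E}\def\N{\mathbb N}\def\R{\mathbb R}\def\Z{\mathbb Z}\def\F{\mathbb F}
\def\Sc{\mathcal S}\def\Cc{\mathcal C}\def\one{\mathbf 1}
\def\code{\operatorname{code}}

\title{Time-Inconsistent MDPs with Weighted Discounting:\\ Pure Markov Equilibria Can All Be Noncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Wang proved that time-inconsistent Markov decision processes with countably many states and unbounded rewards have relaxed equilibria among time-dependent feedback policies. We ask how far randomization can be removed from this theorem. Under their assumptions, a classical truncation argument gives a pure equilibrium. Our main result shows that this improvement cannot be made constructive, even for finite models.

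Fix any non-exponential discount function that is a finite mixture of exponentials with rational parameters, such as a quasi-hyperbolic one. We construct a time-homogeneous MDP with finitely many states, two actions and rational data in which no exact pure feedback equilibrium is computable. The same model has a stationary relaxed equilibrium with algebraic probabilities. More precisely, the degrees of difficulty of finding a pure equilibrium in such models are exactly those of finding an element of a nonempty effectively closed set of binary sequences. We also prove that it is undecidable whether such a model has an eventually periodic pure equilibrium.
\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially may later wish to abandon the plan that she now ranks first. Since Strotz \cite{Strotz}, this conflict has been modeled as a game with one player for each date. A solution is a policy from which no player gains by changing her own action. A basic question is whether the agent has to randomize in order to follow such a policy.

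For Markov decision processes (MDPs), the answer depends on whether policies may use the calendar time. A finite model can lack a pure stationary equilibrium, whereas Bayraktar, Huang, Wang and Zhou \cite{BHWZ} obtain a relaxed stationary one by letting an entropy term vanish. Cao and Wang \cite{CW} extend this method to countable state spaces and unbounded rewards, and they give the possible absence of pure equilibria as the reason for relaxing. Their policies, however, are functions of both the date and the state. In that class, Ja\'skiewicz and Nowak \cite{JN} obtain pure equilibria for countable models with quasi-hyperbolic discounting. Related existence results rest on truncation and compactness \cite{FL,LH}.

A compactness argument does not say what the equilibrium looks like. In a finite time-homogeneous model one might expect a cycle of decision rules, or at least a sequence that some program can generate. For discount factors that change with the date of the evaluating self, Gan, Hennes, Majumdar, Mandal and Radanovic \cite{Gan} did replace compactness by a construction. They obtain an eventually constant pure equilibrium when the factors converge to a nondegenerate limit, and they show that deciding whether an equilibrium starts with a given action is EXPTIME-hard. The present paper shows that no constructive existence theorem for pure equilibria is possible under the weighted discounting of \cite[Section 5]{CW}.

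Our first result, Theorem \ref{thm:exist}, replaces ``relaxed'' by ``pure'' in \cite[Theorem 4.1]{CW}. It combines the truncation argument of \cite{FL,JN,LH} with the two weights of \cite{CW}, and we claim no novelty for the method. Proposition \ref{prop:upper} adds that the pure equilibria of a finite rational model form a nonempty effectively closed set.

Our main result, Theorem \ref{thm:main}, is a converse. Fix a mixture of finitely many, and at least two, exponential discount functions with rational parameters. For every nonempty effectively closed set $\Cc$ there is a finite, time-homogeneous, two-action model with rational data such that every pure equilibrium computes an element of $\Cc$, and every element of $\Cc$ computes a pure equilibrium. Hence some such model has no computable pure equilibrium (Corollary \ref{cor:noncomp}), and the existence of an eventually periodic pure equilibrium is undecidable (Corollary \ref{cor:undec}). The discounting may be arbitrarily strong. So relaxed policies are not needed for existence in \cite{CW}, but they are needed if an exact equilibrium is to be generated by a program.

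These statements have well-known counterparts for tilings of the plane \cite{Hanf,Myers,Simpson}. For an MDP there are two obstacles. First, time is one-dimensional and the values obey a piecewise contracting recursion. Such a recursion can simulate a machine on a shrinking scale, but an equilibrium has already run for infinitely many backward steps. The scale may then be zero, and the resulting ties can admit periodic behavior. We overcome this by comparing the future with itself at different speeds, which verifies a tiling placed on the dates $t+5^i7^k$. Second, every future has a best response, so a faulty future cannot be forbidden. It can only trigger a reaction, and we arrange that this happens at most once when $\Cc\ne\emptyset$.

Several ingredients are borrowed. The tile set is the one of Hanf \cite{Hanf}; see also \cite[Section 2]{JV}. Our clocks are Toeplitz sequences \cite{JK}. Storing a tape in the digits of a real number is standard \cite{KCG,SS}, and hiding an expanding map inside a piecewise contraction by rescaling appears in \cite{KR}. Backward induction in MDPs is used to run programs in \cite{Balaji}. The need to control computations that have no proper beginning is familiar from Hooper's work \cite{Hooper}.

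The paper proceeds as follows. Section \ref{sec:model} gives the model and the notions from computability theory. Section \ref{sec:exist} contains the positive results. Section \ref{sec:main} states and proves the main theorem and its corollaries.

\section{Models and preliminaries}\label{sec:model}

We use the framework of \cite{CW}. The state space is $\Sc=\{1,2,\dots\}$ and the action space $A$ is a nonempty compact subset of a Euclidean space. The transition probabilities are $p(t,i,j,a)$. The self at $(t,i)$ assigns the reward $f(s,j,a;t,i)$ to taking action $a$ in state $j$ at date $s\ge t$.

A \emph{relaxed policy} $\pi$ assigns a probability measure on $A$ to each $(t,i)\in\N_0\times\Sc$. It is \emph{pure} if all these measures are point masses, and we then write it as a map $\alpha:\N_0\times\Sc\to A$. With $(X_s,a_s)$ the states and actions under $\pi$, put
\begin{align*}
V^\pi(j;t,i)&:=\E\Big[\sum_{s>t}f(s,X_s,a_s;t,i)\,\Big|\,X_{t+1}=j\Big],\\
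H^\pi(t,i,a)&:=f(t,i,a;t,i)+\sum_jp(t,i,j,a)V^\pi(j;t,i).
\end{align*}

\begin{Definition}
A policy $\pi$ is an \emph{$\eps$-equilibrium} if
$$\int_AH^\pi(t,i,a)\,\pi(t,i)(da)\ge\sup_{a\in A}H^\pi(t,i,a)-\eps\qquad\text{for all }(t,i).$$
It is an \emph{equilibrium} if this holds with $\eps=0$.
\end{Definition}

For $\eps=0$ this is the notion in \cite[Definition 2.1]{CW}. The words stationary, periodic and eventually periodic refer to the sequence $t\mapsto\pi(t,\cdot)$.

\subsection{Preliminaries and assumptions}

The following conditions are implied by \cite[Assumptions 2.1--2.3]{CW}.

\begin{Assumption}\label{as:general}
There are $w,W:\Sc\to[1,\infty)$ with $w(j)/W(j)\to0$, a summable sequence $\delta\ge0$, and constants $C<\infty$ and $\gamma_0\in(0,1)$ such that:
\begin{itemize}
\item[(i)] $|f(s,j,a;t,i)|\le C\delta(s-t)(w(i)+w(j))$;
\item[(ii)] $\sum_jp(t,i,j,a)w(j)\le\gamma_0w(i)+C$, and the same holds for $W$;
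\item[(iii)] $f$ is continuous in $a$, and $\sum_j|p(t,i,j,a')-p(t,i,j,a)|W(j)\to0$ as $a'\to a$.
\end{itemize}
\end{Assumption}

Our examples use a special case of the weighted discounting in \cite[Assumption 5.1]{CW}.

\begin{Assumption}\label{as:discount}
The discount function is $\delta(k)=\sum_{l=1}^rF_l\rho_l^k$, where $r\ge2$, the numbers $1>\rho_1>\dots>\rho_r\ge0$ and $F_l>0$ are rational, $\sum_lF_l=1$, and $0^0=1$.
\end{Assumption}

Quasi-hyperbolic discounting is the case $r=2$, $\rho_2=0$. The discount functions of both examples in \cite{CW} also satisfy the assumption.

A \emph{finite rational model} has states $1,\dots,N$, action space $A=[-1,1]$, and
\begin{equation}\label{eq:finite}
\begin{gathered}
p(t,i,j,a)=p_0(i,j)+a\,p_1(i,j),\qquad f(s,j,a;t,i)=\delta(s-t)g(j,a),\\
g(j,a)=g_0(j)+a\,g_1(j)+a^2-1,
\end{gathered}
\end{equation}
with rational $p_0,p_1,g_0,g_1$. Here $H^\pi$ is strictly convex in $a$. The equilibria are therefore exactly those of the MDP with the two actions $\pm1$, and we identify the two models. Every finite time-homogeneous two-action MDP with rational data arises in this way. To place the model in the setting of \cite{CW}, add states $N+1,N+2,\dots$ that pay nothing and lead to state $1$, and take $w(i)=i$ and $W(i)=i^2$. Then \cite[Assumptions 2.1--2.4]{CW} hold.

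A sequence $x$ over a finite alphabet \emph{computes} a sequence $y$ if some Turing machine with oracle $x$ outputs $y_n$ on input $n$. The sequence $y$ is \emph{computable} if no oracle is needed. We regard a pure policy of a finite rational model as a sequence over $\{\pm1\}^N$. A relaxed policy on $\{\pm1\}$ is computable if an algorithm approximates $\pi(t,i)(\{1\})$ to any requested accuracy.

A set $\Cc\subseteq\{0,1\}^{\N_0}$ is \emph{effectively closed} if it is the set of oracles with which some Turing machine never halts. We call that machine a \emph{description} of $\Cc$. A standard example is
\begin{equation}\label{eq:C0}
\Cc_0:=\{b:\ b_n\ne\varphi_n(n)\text{ for every $n$ such that $\varphi_n(n)$ is defined}\},
\end{equation}
where $\varphi_n$ is the $n$th partial computable function. This set is nonempty and has no computable element.

\section{Existence of pure equilibria}\label{sec:exist}

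\begin{Theorem}\label{thm:exist}
Under Assumption \ref{as:general}, a pure equilibrium exists.
\end{Theorem}

The next proposition lists what can be obtained effectively in the finite case.

\begin{Proposition}\label{prop:upper}
Under Assumption \ref{as:discount}, every finite rational model has the following properties.
\begin{itemize}
\item[(i)] Its pure equilibria, coded in binary, form a nonempty effectively closed set.
\item[(ii)] It has a stationary relaxed equilibrium whose probabilities are algebraic numbers.
\item[(iii)] For each rational $\eps>0$ one can compute a periodic pure $\eps$-equilibrium.
\end{itemize}
\end{Proposition}

\subsection{Proofs of Theorem \ref{thm:exist} and Proposition \ref{prop:upper}}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By Assumption \ref{as:general}(i) and (ii), the term of date $s$ in $V^\pi(j;t,i)$ is bounded by $C'\delta(s-t)(w(i)+w(j))$, with $C'$ independent of $\pi$. By (iii), $H^\pi$ is then continuous in $a$. Both facts remain true if all rewards after date $n$ are set to zero. Backward induction gives a pure equilibrium $\alpha^n$ of this truncated model. Let $V^n$ and $H^n$ be the corresponding functions. Along a subsequence, $\alpha^n$ converges pointwise to a pure policy $\alpha$.

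Fix $t,i,j$ and $s>t$, and start from $X_{t+1}=j$. The probability of each finite path converges, so the law of $X_s$ converges by Scheff\'e's lemma. The reward in each state also converges. The expectations of $W(X_s)$ are bounded uniformly in $n$, and $(w(i)+w(k))/W(k)\to0$ as $k\to\infty$. Hence the expected reward at date $s$ converges. Dominated convergence in $s$ gives $V^n(j;t,i)\to V^\alpha(j;t,i)$. The common growth bound improves this to
$$\sup_j|V^n(j;t,i)-V^\alpha(j;t,i)|/W(j)\to0.$$
By (ii), $H^n(t,i,\cdot)\to H^\alpha(t,i,\cdot)$ uniformly on $A$. For $n\ge t$ the action $\alpha^n(t,i)$ maximizes $H^n(t,i,\cdot)$, so its limit maximizes $H^\alpha(t,i,\cdot)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
(i) The set is nonempty by Theorem \ref{thm:exist}. With oracle $\alpha$ one can approximate each $H^\alpha(t,i,\pm1)$ with a known error. A machine can therefore search for a strictly profitable deviation and halt if there is one.

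(ii) By \cite[Theorem 2.2]{BHWZ}, a finite-state time-homogeneous model has a stationary relaxed equilibrium if the rewards are summable, the data are Lipschitz in the action, and $A$ satisfies a cone condition, which holds for intervals. This applies to \eqref{eq:finite}. The values of a stationary policy on $\{\pm1\}$ are rational functions of its probabilities, with rational coefficients. So the stationary equilibria form a nonempty semialgebraic set defined over $\mathbb Q$, and such a set contains an algebraic point.

(iii) Choose $T\ge1$ with $2\max_{j}\max_{a=\pm1}|g(j,a)|\sum_{k>T}\delta(k)\le\eps$. Replace $\delta(k)$ by $0$ for $k>T$, and break ties in favor of $+1$. The best decision rule at date $t$ is then a function of the rules at dates $t+1,\dots,t+T$. This defines a self-map of the finite set of $T$-tuples of rules. Any cycle of this map gives a periodic pure $\eps$-equilibrium.
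\end{proof}

\section{Noncomputability of pure equilibria under weighted discounting}\label{sec:main}

Throughout this section, $\delta$ is a fixed discount function satisfying Assumption \ref{as:discount}.

\begin{Theorem}\label{thm:main}
From a description of an effectively closed set $\Cc$ one can compute a finite rational model with discount function $\delta$ such that the following hold.
\begin{itemize}
\item[(i)] If $\Cc\neq\emptyset$, then every pure equilibrium computes an element of $\Cc$, and every element of $\Cc$ computes a pure equilibrium.
\item[(ii)] If $\Cc=\emptyset$, then the model has a periodic pure equilibrium.
\end{itemize}
All transition probabilities of the model lie in $[\frac1{2N},\frac3{2N}]$, where $N$ is its number of states.
\end{Theorem}

\begin{Corollary}\label{cor:noncomp}
Some finite rational model with discount function $\delta$ has no computable pure equilibrium. In this model, every computable equilibrium randomizes at infinitely many dates.
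\end{Corollary}

\begin{Corollary}\label{cor:undec}
No algorithm decides whether a finite rational model with discount function $\delta$ has a periodic pure equilibrium. The same holds with ``eventually periodic'' or ``computable'' in place of ``periodic''. Among the models that have a periodic pure equilibrium, the least period is not bounded by any computable function of the data.
\end{Corollary}

\begin{Remark}
By Proposition \ref{prop:upper}(i), Theorem \ref{thm:main} is a complete classification. Call two sets equivalent if each element of either one computes an element of the other; this is Muchnik equivalence. Up to this equivalence, the sets of pure equilibria of finite rational models are exactly the nonempty effectively closed sets.
\end{Remark}

\begin{Remark}
Corollary \ref{cor:noncomp} fails for $r=1$, since a stationary pure optimal policy is then an equilibrium. By Proposition \ref{prop:upper}, it also fails if we allow randomization or a fixed positive regret. The construction uses exact identities among the data and a very large number of states. We make no claim about generic data, history-dependent policies or infinite mixtures of exponentials.
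\end{Remark}

The proof has three parts. Section \ref{sec:switch} realizes strongly contracting switching systems as MDPs. Section \ref{sec:rules} encodes $\Cc$ by three rules on one-sided sequences. Section \ref{sec:machine} builds a switching system that enforces these rules.

\subsection{Switching systems as MDPs}\label{sec:switch}

A \emph{switching system} of size $(d,K)$ consists of rational affine functions $h_k(x)=h_{k0}+\sum_{l=1}^dh_{kl}x_l$ for $1\le k\le K$, called \emph{tests}, together with a rational $d\times d$ matrix $M(\sigma)$ and a vector $c(\sigma)\in\mathbb Q^d$ for each $\sigma\in\{\pm1\}^K$. We require the matrix entries to be smaller than $1/d$ in absolute value. For every sequence $(\sigma_t)_{t\ge0}$, the recursion
\begin{equation}\label{eq:rec}
x_t=M(\sigma_t)x_{t+1}+c(\sigma_t),\qquad t\ge0,
\end{equation}
then has a unique bounded solution. We call $(\sigma_t)$ an \emph{itinerary} if this solution satisfies
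\begin{equation}\label{eq:sign}
\sigma_{t,k}\,h_k(x_{t+1})\ge0\qquad\text{for all $t$ and $k$}.
\end{equation}
A test that vanishes may thus receive either sign.

\begin{Lemma}\label{lm:realize}
One can compute a rational $\gamma=\gamma(d,K,\delta)\in(0,1/d)$ with the following property. From a switching system of size $(d,K)$ whose matrix entries are at most $\gamma$ in absolute value, one can compute a finite rational model, with transition probabilities in $[\frac1{2N},\frac3{2N}]$, such that:
\begin{itemize}
\item[(i)] every pure equilibrium computes an itinerary;
\item[(ii)] every itinerary computes a pure equilibrium, which is periodic if the itinerary is.
\end{itemize}
\end{Lemma}

\begin{proof}
Rescaling $x$ and then the tests by positive numbers does not change the itineraries. So we may assume that all $c(\sigma)_i$ and $h_{kl}$, including $h_{k0}$, are also at most $\gamma$ in absolute value. The constants in $O(\gamma)$ below are computable from $d,K,\delta$.

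Write $\rho=\operatorname{diag}(\rho_1,\dots,\rho_r)$, $e=(1,0,\dots,0)$, $\one=(1,\dots,1)$ and $\langle y\rangle=\sum_lF_ly_l$ for $y\in\R^r$. Put $\eta=\rho\one-\delta(1)\one$. Then
\begin{equation}\label{eq:eta}
\langle\eta\rangle=0,\qquad\langle\rho^k\eta\rangle=\sum_{l<l'}F_lF_{l'}(\rho_l^k-\rho_{l'}^k)(\rho_l-\rho_{l'})>0\quad(k\ge1).
\end{equation}
This is where time inconsistency enters. The current self is indifferent to the value vector $\eta$, and all earlier selves are not.

\medskip\noindent\textbf{Step 1.} We first describe which recursions for the values can be prescribed. The model has a reference state $o$, auxiliary states $z_1,\dots,z_{r-1}$, and the \emph{main states} listed in Step 2. The total number $N$ depends only on $d,K,r$. Put $\epsilon=1/(2N^2)$. For $a=\pm1$, the probability of moving from $j$ to $j'\ne o$ is $1/N+\kappa(j,j',a)$, where $|\kappa|\le\epsilon$. The remaining mass goes to $o$. All probabilities then lie in the stated interval. At $o$ we take $g=0$ and $\kappa=0$.

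For a pure policy $\alpha$, let $U(t,j)\in\R^r$ list the expected rewards from $(t,j)$ under the discount factors $\rho_1,\dots,\rho_r$. Put $v(t,j)=U(t,j)-U(t,o)$ and
$$Q(t,j,a)=g(j,a)\one+\rho\sum_{j'\ne o}\kappa(j,j',a)\,v(t+1,j').$$
Then
$$v(t,j)=Q(t,j,\alpha(t,j)),\qquad H^\alpha(t,j,a)=\langle U(t,o)\rangle+\langle Q(t,j,a)\rangle.$$
So $\alpha$ is an equilibrium exactly when each $\alpha(t,j)$ maximizes $\langle Q(t,j,\cdot)\rangle$.

Give $z_1$ a large rational reward $\Lambda$ and $\kappa=0$. Give $z_{l+1}$ reward $0$ and the single nonzero coefficient $\kappa(z_{l+1},z_l,a)=\epsilon$. Then $v(t,z_l)=\Lambda\epsilon^{l-1}\rho^{l-1}\one$. The vectors $\one,\rho\one,\dots,\rho^{r-1}\one$ form a basis of $\mathbb Q^r$. If $\Lambda$ is large enough, the rewards and the coefficients of the $z_l$ can therefore produce any given finite collection of rational constant vectors. At each main state and for each action, we may thus prescribe $Q$ as a rational constant vector plus $\rho$ times a combination of the $v(t+1,j')$ over main states $j'$, with rational coefficients in $[-\epsilon,\epsilon]$.

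\medskip\noindent\textbf{Step 2.} We now define the main states. They are
\begin{itemize}
\item $D_k^l$ for $0\le l<k\le K$, where we write $D_k=D_k^0$;
\item $O_k$ for $1\le k\le K$, where we also put $O_0=o$;
\item $Y_k(s,i)$ for $0\le k\le K$, $s\in\{\pm1\}^{K-k}$ and $1\le i\le d$.
\end{itemize}
Put
$$\xi_k(t;s,i)=v(t,Y_k(s,i))-v(t,O_k),\qquad\zeta_i(t)=\xi_K(t;\emptyset,i).$$
For $k\ge1$ and $1\le l<k$, prescribe
\begin{align*}
Q(t,D_k,a)&=a\Big[\eta+h_{k0}e+\rho_1^{-1}\rho\sum_{m=1}^dh_{km}\zeta_m(t+1)\Big],\\
Q(t,D_k^l,a)&=\epsilon\rho\,v(t+1,D_k^{l-1}),\\
Q(t,Y_0(s,i),a)&=(\epsilon\rho_1)^{-K}\Big[c(s)_ie+\rho_1^{-1}\rho\sum_{m=1}^dM(s)_{im}\zeta_m(t+1)\Big],\\
Q(t,O_k,a)&=a\epsilon\rho\,v(t+1,D_k^{k-1}),\\
Q(t,Y_k(s,i),a)&=a\epsilon\rho\,v(t+1,D_k^{k-1})+\epsilon\rho\,\xi_{k-1}(t+1;(a,s),i).
\end{align*}
For small $\gamma$, all coefficients lie in $[-\epsilon,\epsilon]$ and all constant vectors have maximum norm at most $2$. Since $N\epsilon\le1/2$ and $v$ is bounded, $\|v\|_\infty\le4$ on the main states for every pure policy. Hence, for every pure policy,
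\begin{equation}\label{eq:small}
v(t,D_k)=\alpha(t,D_k)\eta+O(\gamma),\qquad\xi_0=O(\gamma).
\end{equation}

\medskip\noindent\textbf{Step 3.} For $k\ge1$, let \emph{layer $k$} consist of $O_k$ and the states $Y_k(s,i)$. Call it \emph{obedient} if, at every date $t$, all its states play $\alpha(t+k,D_k)$. In that case
\begin{equation}\label{eq:layer}
\xi_k(t;s,i)=\epsilon\rho\,\xi_{k-1}\big(t+1;(\alpha(t+k,D_k),s),i\big).
\end{equation}
Suppose that layers $1,\dots,k-1$ are obedient. Then $\xi_{k-1}=O(\gamma)$. Moreover, $\epsilon\rho\,v(t+1,D_k^{k-1})=\epsilon^k\rho^kv(t+k,D_k)$. By \eqref{eq:small}, each state $j$ of layer $k$ therefore has
$$\langle Q(t,j,a)\rangle=a\,\alpha(t+k,D_k)\,\epsilon^k\langle\rho^k\eta\rangle+O(\gamma).$$
For small $\gamma$, \eqref{eq:eta} shows that $a=\alpha(t+k,D_k)$ is the only maximizer. By induction on $k$, all layers act optimally at all dates if and only if all layers are obedient.

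Assume that they are, and write $\bar\sigma(t)=(\alpha(t,D_k))_{k\le K}$. Applying \eqref{eq:layer} $K$ times gives
$$\zeta_i(t)=c(\bar\sigma(t+K))_ie+(\rho/\rho_1)^{K+1}\sum_mM(\bar\sigma(t+K))_{im}\,\zeta_m(t+K+1).$$
Coordinates $2,\dots,r$ are bounded solutions of homogeneous contracting recursions, so they vanish. Thus $\zeta_i(t)=\bar x_i(t)e$, where
\begin{equation}\label{eq:barx}
\bar x(t)=M(\bar\sigma(t+K))\,\bar x(t+K+1)+c(\bar\sigma(t+K)).
\end{equation}
Since $\langle\eta\rangle=0$, we get $\langle Q(t,D_k,a)\rangle=aF_1h_k(\bar x(t+1))$. At all remaining states the two actions are identical. Hence $\alpha$ is an equilibrium if and only if all layers are obedient and
\begin{equation}\label{eq:barsign}
\bar\sigma_k(t)\,h_k(\bar x(t+1))\ge0\qquad\text{for all $t$ and $k$}.
\end{equation}

\medskip\noindent\textbf{Step 4.} If $\alpha$ is a pure equilibrium, then $\sigma_n=\bar\sigma(n(K+1)+K)$ is an itinerary, with $x_n=\bar x(n(K+1))$. This proves (i).

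Conversely, take an itinerary $(\sigma_n)$ with solution $(x_n)$. Put $\bar\sigma(t)=\sigma_{\lfloor t/(K+1)\rfloor}$, make all layers obedient, and play $+1$ elsewhere. The bounded solution of \eqref{eq:barx} is $\bar x(t)=x_{\lceil t/(K+1)\rceil}$. Since $\lceil(t+1)/(K+1)\rceil=\lfloor t/(K+1)\rfloor+1$, condition \eqref{eq:barsign} follows from \eqref{eq:sign}. This proves (ii).
\end{proof}

\subsection{Encoding an effectively closed set by rules}\label{sec:rules}

A \emph{tile} is a quadruple of colors (west, south, east, north). A \emph{tiling} of a subset of $\N_0^2$ assigns a tile $T(i,k)$ to each of its points. The east color of $T(i,k)$ must equal the west color of $T(i+1,k)$, and its north color must equal the south color of $T(i,k+1)$. Some tiles are designated as \emph{seeds}, and a tiling is \emph{seeded} if $T(0,0)$ is a seed. The next lemma is classical \cite{Hanf,JV}. We include the proof for the form that we need.

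\begin{Lemma}\label{lm:tiles}
From a description of $\Cc$ one can compute a finite tile set with seeds, and a bit for each tile, such that vertically matching tiles have equal bits and the following holds. A sequence $b$ is the sequence of column bits of a seeded tiling of $\N_0^2$ if and only if $b\in\Cc$. In that case $b$ computes such a tiling.
\end{Lemma}

\begin{proof}
Let the machine describing $\Cc$ work on cells $0,1,\dots$. The content $z$ of a cell consists of a read-only oracle bit, a work symbol, and a permanent mark that is present only in cell $0$. The head starts in cell $0$ in state $s_0$, moves at every step, and never moves left from cell $0$.

The seeds are $(\bullet,\bullet,*,(s_0,z))$ with $z$ marked and its work symbol blank. The other tiles are:
\begin{itemize}
\item $(*,\bullet,*,z)$ with $z$ unmarked and its work symbol blank;
\item $(\circ,z,\circ,z)$ and $(\circ,z,\overleftarrow s,(s,z))$ for all $z$, and $(\overrightarrow s,z,\circ,(s,z))$ for unmarked $z$;
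\item for each instruction $(s,z)\mapsto(s',z')$, the tile $(\circ,(s,z),\overrightarrow{s'},z')$ if the head moves right, and the tile $(\overleftarrow{s'},(s,z),\circ,z')$ if it moves left.
\end{itemize}
The bit of a tile is the oracle bit of $z$. In a seeded tiling, the north colors of row $0$ form an initial configuration with an arbitrary oracle. A row can be placed above a configuration exactly when that configuration is not halting. The row is then unique and displays the next configuration.
\end{proof}

Let $L=28$. A \emph{rule} on a finite alphabet $\Sigma$ consists of maps $\chi_1,\dots,\chi_L:\Sigma\to\Z^\ell$ and a set of nonzero vectors in $\{0,\pm1\}^\ell$, called \emph{bad}. We require that $\sum_j\chi_j(z_j)\in\{0,\pm1\}^\ell$ for all $z_1,\dots,z_L\in\Sigma$. For a sequence $(y_s)_{s\ge1}$, define the \emph{defects}
$$\Delta(t,m)=\sum_{j=1}^L\chi_j(y_{t+jm}),\qquad t\ge0,\ m\ge1.$$
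The \emph{first defect at $t$} is the first nonzero term of $\Delta(t,1),\Delta(t,2),\dots$, if there is one. The sequence \emph{obeys} the rule if no first defect is bad. For a finite word $y_1\cdots y_n$ we use the same definition, restricted to $t+Lm\le n$. Suffixes of a word that obeys a rule also obey it.

For $q\in\{5,7\}$, let $C_q=\{0,1\}\times\F_q^\times$. For $s\ge1$, let $\nu_q(s)$ be the exponent of $q$ in $s$, and let $\lambda_q(s)\in\F_q^\times$ be the residue of $s/q^{\nu_q(s)}$. A block $(z_1,z_2,z_3,z_4)\in C_q^4$ is
\begin{itemize}
\item \emph{linear} if $z_j=(b,j\mu)$ for all $j$, for some bit $b$ and some $\mu\in\F_q^\times$;
\item \emph{legal} with parameters $(b,u)\in\{0,1\}\times\F_q$ if $z_j=(b,u+j)$ whenever $u+j\ne0$ in $\F_q$.
\end{itemize}
Given the parameters, at most one position of a legal block is unconstrained. We call it the \emph{hole}.

Our alphabet $\Sigma$ consists of the triples formed by an element of $C_5$, an element of $C_7$ and a tile from Lemma \ref{lm:tiles}, such that the element of $C_5$ and the tile have the same bit. We write $y_s^q$ for the $C_q$-component of $y_s$, and $[z]$ for the indicator vector of an element $z$ of a finite set. We impose the following rules.

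\medskip\noindent\emph{Clock rule, for $q=5$ and for $q=7$.} Writing $(b,\mu)/j=(b,\mu/j)$, take the defect
$$\Delta^q(t,m)=\big([y^q_{t+jm}/j]-[y^q_{t+m}]\big)_{j=2,3,4}.$$
It vanishes exactly when the block $(y^q_{t+jm})_{j\le4}$ is linear. A nonzero value determines $y^q_{t+m}$, and hence the whole block. It is bad if this block is not legal.

\medskip\noindent\emph{Tile rule.} The defect is
$$\Big(\Delta^5(t,5m),\ \Delta^7(t,7m),\ [\operatorname{east}y_{t+m}]-[\operatorname{west}y_{t+5m}],\ [\operatorname{north}y_{t+m}]-[\operatorname{south}y_{t+7m}]\Big).$$
A nonzero value is bad if its first two parts vanish.

\medskip\noindent\emph{Seed rule.} The defect is $([y_{t+jm}])_{j\le4}$. It never vanishes, so only $m=1$ matters. It is bad if both clock blocks are linear and the tile of the first letter is not a seed.

\begin{Lemma}\label{lm:complete}
Let $T$ be a seeded tiling of $\{0,\dots,n\}^2$ or of $\N_0^2$, with column bits $b_i$. Put
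\begin{equation}\label{eq:Y}
y^T_s=\Big((b_{\nu_5(s)},\lambda_5(s)),\ (0,\lambda_7(s)),\ T(\nu_5(s),\nu_7(s))\Big)
\end{equation}
for $1\le s<5^{n+1}$ or for all $s\ge1$, respectively. Then $y^T$ obeys all the rules. In the infinite case, each rule has a first defect at every $t\ge1$.
\end{Lemma}

\begin{proof}
In the finite case, the statements below concern only those defects that are defined. At $t=0$, all clock and tile defects vanish, and $y^T_1$ carries a seed. Now let $t\ge1$ and $n_q=\nu_q(t)$.

If $m<q^{n_q}$ and $j\le4$, then $\nu_q(t+jm)=\nu_q(m)$ and $\lambda_q(t+jm)=j\lambda_q(m)$, so the block is linear. At $m=q^{n_q}$ the block is legal with $u=\lambda_q(t)\ne0$. It is not linear, because $u+j=j\mu$ for two values of $j$ forces $u=0$. So the clock rules hold.

If both blocks at $m=1$ are linear, then $n_5,n_7\ge1$ and $y^T_{t+1}$ carries $T(0,0)$. So the seed rule holds.

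Finally, put $m_q=q^{\max(n_q-1,0)}$. Then $\Delta^q(t,qm_q)\ne0$. For $n_q\ge1$ this was just shown. For $n_q=0$ the block is constant, and so is not linear. If $m<\min(m_5,m_7)$, then $\nu_q(m)+1<n_q$ for both $q$. Hence $t+m$, $t+5m$ and $t+7m$ have the same two valuations as $m$, $5m$ and $7m$, and the last two parts of the tile defect vanish. So the first tile defect occurs at some $m\le\min(m_5,m_7)$ and is not bad.
\end{proof}

\begin{Lemma}\label{lm:clock}
Suppose that a sequence $(z_s)_{s\ge1}$ in $C_q$ obeys the clock rule. Then $z$ computes a binary sequence $b$ with the following property. For each $n\ge0$ there is an integer $t_n$ such that
$$z_{t+m}=(b_{\nu_q(m)},\lambda_q(m))\quad\text{whenever } t\ge0,\ t\equiv t_n\ (\mathrm{mod}\ q^n),\ m\ge1,\ q^n\nmid m.$$
\end{Lemma}

\begin{proof}
Let $B_t=(z_{t+1},\dots,z_{t+4})$. By the rule at $m=1$, each $B_t$ is linear or legal. Suppose that $B_t=((b,j\mu))_j$ is linear. Then $B_{t+1}$ begins with $(b,2\mu),(b,3\mu),(b,4\mu)$. It is not linear, since $3\mu\ne4\mu$, so it is legal. Two of these three positions are not its hole, and subtracting their residues gives $\mu=1$. So $B_t$ is legal with $u=0$. Thus every $B_t$ is legal.

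Two choices of parameters for one block have a common position that is a hole for neither, so the parameters are unique. Likewise, $B_t$ and $B_{t+1}$ share three letters, and one of them is a hole for neither. So if $B_t$ has parameters $(b,u)$, then $B_{t+1}$ has parameters $(b,u+1)$. It follows that $B_0$ determines a bit $b_0$ and an integer $s_0\in\{0,\dots,q-1\}$ such that
$$z_s=(b_0,s-s_0)\qquad\text{for all $s\ge1$ with }s\not\equiv s_0\ (\mathrm{mod}\ q).$$

Put $z'_k=z_{s_0+qk}$ for $k\ge1$. At $t=s_0+qk$ with $k\ge0$, the defect of $z$ vanishes whenever $q\nmid m$. Its defect at $(t,qm)$ equals that of $z'$ at $(k,m)$. Hence $z'$ obeys the clock rule as well. Repeating the procedure computes $b_1,b_2,\dots$. The claim follows by induction on $n$, with $t_0=0$ and $t_{n+1}=s_0+qt'_n$, where $t'_n$ is the integer obtained for $z'$.
\end{proof}

\begin{Lemma}\label{lm:sound}
Every infinite sequence $y$ that obeys all the rules computes an element of $\Cc$.
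\end{Lemma}

\begin{proof}
Let $b$ be the sequence that Lemma \ref{lm:clock} computes from $y^5$. Fix $n$, and choose $n'$ with $5^{n'-1}>35^n$. By the Chinese remainder theorem, some $t\ge0$ satisfies the congruences of Lemma \ref{lm:clock} modulo both $5^{n'}$ and $7^{n'}$. Then $\Delta^5(t,5m)$ and $\Delta^7(t,7m)$ vanish for all $m\le35^n$. By the tile rule, the whole tile defect vanishes for these $m$.

Let $T(i,k)$ be the tile of $y_{t+5^i7^k}$. We have shown that $T$ is a tiling of $\{0,\dots,n\}^2$. Both clock blocks at $(t,1)$ are linear, so $T$ is seeded. By the definition of $\Sigma$, column $i$ has bit $b_i$. Since $n$ is arbitrary, compactness gives a seeded tiling of $\N_0^2$ with column bits $b$. Hence $b\in\Cc$.
\end{proof}

\subsection{A switching system that enforces the rules}\label{sec:machine}

When the system finds a bad defect, it will restart and write longer and longer words that obey the rules. We first construct the map that produces each word from the previous one.

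Given $n\ge1$, search for a seeded tiling $T$ of $\{0,\dots,\lfloor\log_5(n+1)\rfloor\}^2$. If there is none, \emph{fail}. Otherwise output $y^T_{n+1},y^T_n,\dots,y^T_1$, in this order. This takes space $O(n)$. It can therefore be done by a deterministic one-tape machine $\mathsf G$ that starts on $n$ blank cells with marked ends and never leaves them. The machine halts either in a failure state, or with its $k$th output letter recorded in cell $k$ for $k\le n$ and the last letter also recorded in cell $n$. By counting configurations, we can compute $B\ge2$ such that $\mathsf G$ halts within $B^n-1$ steps. By Lemma \ref{lm:tiles} and compactness, $\mathsf G$ fails for some $n$ if and only if $\Cc=\emptyset$.

One step of $\mathsf G$ updates each cell from itself and its two neighbors, where a cell's content includes the machine state if the head is there. We extend this local rule to all triples. We do so in such a way that halted configurations are fixed, and the middle cell of a triple without a head is unchanged.

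Let $\Omega$ be the set of triples consisting of a \emph{data letter} in $\Sigma$, a digit in $\{0,\dots,B-1\}$, and a cell content. For a word $u=u_1\cdots u_n$ over $\Omega$, we use the following terms.
\begin{itemize}
\item Its \emph{data word} lists the data letters of $u_n,\dots,u_1$, in this order.
\item Its \emph{count} is the number written by its digits in base $B$, least significant digit first.
\item It is \emph{full} if all its digits equal $B-1$. The empty word $\emptyset$ is full.
\item It is \emph{failed} if one of its cells contains the failure state.
\end{itemize}
Define a map $\tau$ on all words as follows. If $u$ is not full, keep the data letters, add one to the count, and apply the local rule to the cells. If $u$ is full, let $\tau(u)$ have length $n+1$, count zero, and the initial configuration of $\mathsf G$ in its cells. Its data letters are the output letters recorded in the cells of $u$, with a fixed default letter wherever none is recorded. The map $\tau$ has three properties.

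\begin{itemize}
\item[(T1)] For every word, $\tau$ strictly increases the pair (length, count) in the lexicographic order.
\item[(T2)] A finite automaton produces $\tau(u)$ one letter at a time. Put $u_0={\vdash}$ and $u_k={\dashv}$ for $k>n$. At its $k$th move the automaton receives $(u_k,u_{k+1})$ and remembers $u_{k-1}$, a carry, and whether $u$ is full. It returns the $k$th letter of $\tau(u)$, or ``stop'' if there is none. We extend its moves arbitrarily to situations that these instructions do not cover.
\item[(T3)] The sequence $\tau(\emptyset),\tau^2(\emptyset),\dots$ contains a failed word if and only if $\Cc=\emptyset$. Its data words obey all the rules, up to and including that of the first failed word if there is one.
\end{itemize}
Properties (T1) and (T2) follow from the definition. For (T3), the iterate of length $n$ and count $c$ holds the configuration of $\mathsf G$ after $c$ steps, so $\mathsf G$ has halted by the time the word is full. A data word of length one obeys every rule vacuously. The later ones do so by Lemma \ref{lm:complete}.

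\begin{Lemma}\label{lm:system}
From a description of $\Cc$ one can compute $d$ and $K$, and then for each rational $\gamma\in(0,1/d)$ a switching system of size $(d,K)$ with matrix entries at most $\gamma$ in absolute value, such that:
\begin{itemize}
\item[(i)] if $\Cc\neq\emptyset$, every itinerary computes an element of $\Cc$;
\item[(ii)] every element of $\Cc$ computes an itinerary;
\item[(iii)] if $\Cc=\emptyset$, there is a periodic itinerary.
\end{itemize}
\end{Lemma}

\begin{proof}
We call the coordinates of $x$ \emph{registers}. The passage from $x_{t+1}$ to $x_t$ is \emph{move $t$}, so moves are made in order of decreasing $t$. Each move emits a letter $y_t\in\Sigma$. The type of the move and $y_t$ will be functions of $\sigma_t$. The construction uses a small rational $\theta>0$, and the numbers of registers and tests do not depend on $\theta$.

\medskip\noindent\textbf{Step 1.} We define the registers and tests that check the rules. Put $\vartheta=\theta^{L!}$ and $\theta_j=\theta^{L!/j}$. For each rule and each $j\le L$, take vector registers $X^{j,0},\dots,X^{j,j-1}$ with
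$$X^{j,0}_t=\chi_j(y_t)+\theta_jX^{j,j-1}_{t+1},\qquad X^{j,i}_t=\theta_jX^{j,i-1}_{t+1}\quad(1\le i<j).$$
The bounded solution has $X^{j,0}_t=\sum_{m\ge0}\vartheta^m\chi_j(y_{t+jm})$. Hence
\begin{equation}\label{eq:Xi}
\Xi_t:=\sum_{j=1}^L\theta_jX^{j,j-1}_{t+1}=\sum_{m\ge1}\vartheta^m\Delta(t,m)
\end{equation}
is a linear function of $x_{t+1}$.

Distinct nonzero vectors of $\{0,\pm1\}^\ell$ are never positive multiples of each other. For each bad $E$ and each nonzero $E'\ne E$ in this set, we can therefore choose a rational linear form $\phi=\phi_{E,E'}$ with
$$\phi(E)>0>\phi(E'),\qquad0<|\phi|\le1\ \text{ on }\{0,\pm1\}^\ell\setminus\{0\}.$$
Let $\phi_0$ be the least of all these absolute values, over all rules, and require $\theta\le\phi_0/4$. Since $\sum_{m>m_0}\vartheta^m\le2\vartheta^{m_0+1}<\phi_0\vartheta^{m_0}$, we obtain:
\begin{equation}\label{eq:first}
\text{if the first defect at $t$ is $E''$, then $\phi(\Xi_t)$ is nonzero and has the sign of $\phi(E'')$.}
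\end{equation}
The \emph{checking tests} are $\phi_{E,E'}(\Xi_t)-S'_{t+1}$, where the register $S'$ is defined in Step 2. There is an \emph{alarm} at move $t$ if, for some rule and some bad $E$, the vector $\sigma_t$ gives the sign $+1$ to the tests of all pairs $(E,E')$.

\medskip\noindent\textbf{Step 2.} We define the registers that store words. Let $\code$ be a bijection from $\Omega$ onto $\{2,4,\dots,2|\Omega|\}$. Put
$$\code({\dashv})=0,\qquad\beta=2|\Omega|+2,\qquad\operatorname{val}(u)=\sum_k\code(u_k)\beta^{-k}\in[0,1).$$
Registers $R,S$ hold the word being read, and registers $R',S',Z$ hold the word being written.

The \emph{reading tests} are $\beta^2R-(2i-\frac12)S$ for $1\le i<\beta^2/2$. Suppose that the number of these tests with sign $+1$ is $(\beta\code(\omega)+\code(\omega'))/2$ for some $\omega,\omega'\in\Omega\cup\{\dashv\}$. Then the \emph{pair read} is $(\omega,\omega')$. Otherwise it is $(\dashv,\dashv)$. If $S>0$ and $R=S\operatorname{val}(u)$, then $\beta^2R/S\in[n,n+1)$ for the even integer $n=\beta\code(u_1)+\code(u_2)$. In that case no reading test vanishes, and the pair read is $(u_1,u_2)$.

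There are three types of move. In the table, $\omega$ is the first letter of the pair read and $\omega^*$ is the letter written. Each entry gives the new value of a register in terms of the old values.
$$
\begin{array}{l|ccccc}
&R&S&R'&S'&Z\\\hline
\text{write }\omega^*&\theta(\beta R-\code(\omega)S)&\theta S&\theta(R'+\code(\omega^*)Z/\beta)&\theta S'&\theta Z/\beta\\
\text{transfer}&\theta R'&\theta S'&0&1&1\\
\text{restart}&0&1&0&1&1
\end{array}
$$
Transfers and restarts are called \emph{breaks}. A writing move emits the data letter of $\omega^*$, and a break emits the default letter. If a word $u$ of length $n$ has been written since a break, then
\begin{equation}\label{eq:written}
S'=\theta^n,\qquad Z=\theta^n\beta^{-n},\qquad R'=\theta^n\operatorname{val}(u).
\end{equation}

\medskip\noindent\textbf{Step 3.} We define the finite control. It holds the memory of the automaton in (T2), and two flags that record whether the word written so far is full and whether it is failed. It is stored in registers that are set to $\pm1$ at each move, and each of these registers is itself a test. So $\sigma_t$ determines the control state, the pair read, and whether there is an alarm.

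If there is an alarm, the move is a restart. Otherwise the pair read is passed to the automaton. If the automaton returns a letter, the move writes it and updates the control. If it returns ``stop'', the move is a restart when the failure flag is set, and a transfer when it is not.

A break resets the automaton, with previous letter $\vdash$ and carry $1$, and resets the two flags to those of the empty word. At a transfer, the automaton's fullness bit is copied from the old fullness flag. At a restart, it is set to ``full''.

This defines $M(\sigma)$ and $c(\sigma)$. All matrix entries are at most $\beta\theta$ in absolute value, so we take $\theta=\min(\phi_0/4,\gamma/\beta)$.

\medskip\noindent\textbf{Step 4.} We record three facts about any itinerary.
\begin{itemize}
\item[(a)] If $S'_{t+1}=0$ and some first defect at $t$ is bad, then there is an alarm at move $t$.
\item[(b)] Suppose that move $t+n+1$ is a break, that moves $t+n,\dots,t+1$ are writing moves, and that $y_{t+1}\cdots y_{t+n}$ obeys all the rules. Here $n\ge0$. Then there is no alarm at move $t$.
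\item[(c)] Suppose that move $t$ is a transfer which ends a word $u$ written since an earlier-made break, or that move $t$ is a restart and $u=\emptyset$. Then moves $t-1,t-2,\dots$ write $\tau(u)$ and make a break, unless an alarm occurs or date $0$ is passed first.
\end{itemize}
Fact (a) follows from \eqref{eq:first}.

For (b), we have $S'_{t+1}=\theta^n$. Fix a rule and a bad vector $E$. If a nonzero defect occurs at some $m$ with $Lm\le n$, then the first defect $E'$ is not bad. By \eqref{eq:first}, the test of $(E,E')$ is negative. Otherwise all nonzero terms of \eqref{eq:Xi} have $Lm\ge n+1$. Then $|\phi(\Xi_t)|\le2\theta^{n+1}<\theta^n$, and all the checking tests of this rule are negative. In both cases $E$ causes no alarm.

For (c), the table and \eqref{eq:written} give $S_t>0$ and $R_t=S_t\operatorname{val}(u)$, and the automaton is correctly initialized for $u$. Each writing move keeps $S$ positive and removes the first letter from the word coded by $R/S$. The pairs read are therefore the correct ones, and (T2) applies.

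\medskip\noindent\textbf{Step 5.} We prove (i). Let $\Cc\ne\emptyset$ and take any itinerary. Suppose that move $t$ is a restart. By (b), (c) and (T3), induction on the moves shows that moves $t-1,\dots,0$ write $\tau(\emptyset),\tau^2(\emptyset),\dots$, separated by transfers. Indeed, the letters emitted since the last break always form a suffix of one of the data words in (T3), so no alarm occurs, and none of these words is failed. Hence the itinerary contains at most one restart.

Suppose that there are infinitely many breaks. Let $t_1<t_2<\cdots$ be the dates of all the breaks beyond the date of the restart, or of all the breaks if there is no restart. They are transfers, and there is no alarm at any date $t\ge t_1$. Let $u^k$ be the word written between moves $t_{k+1}$ and $t_k$. By (c), $u^k=\tau(u^{k+1})$ for all $k$. By (T1), the pairs (length, count) of $u^1,u^2,\dots$ decrease strictly in the lexicographic order on $\N_0^2$. This is impossible.

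So there is $t_0$ such that every move $t\ge t_0$ is a writing move, and in particular has no alarm. For these $t$ we have $S'_t=\theta S'_{t+1}$, so boundedness gives $S'_t=0$. By (a), the sequence $(y_{t_0+s})_{s\ge1}$ obeys all the rules. The itinerary computes this sequence, and Lemma \ref{lm:sound} gives (i).

\medskip\noindent\textbf{Step 6.} We prove (ii). Let $b\in\Cc$, and let $T$ be the tiling that $b$ computes by Lemma \ref{lm:tiles}. Put $y_t=y^T_{t+1}$ for $t\ge0$, and let $\omega_t\in\Omega$ have data letter $y_t$, digit $0$ and a blank cell without a head.

Set $R=S=R'=S'=Z=0$ at all dates, and define the registers $X^{j,i}$ from $y$. In $x_t$, let the control have previous letter $\omega_t$ and carry $0$, with both words recorded as not full and the failure flag unset. All reading tests vanish, so we may choose their signs to make $(\omega_t,\omega_t)$ the pair read at move $t$.

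By Lemma \ref{lm:complete}, each rule has a first defect $E'$ at $t$, and it is not bad. It can be found by a search with oracle $b$. By \eqref{eq:first}, it determines the signs of the rule's checking tests, and the test of $(E,E')$ is negative for every bad $E$. So there is no alarm. The automaton returns $\omega_t$, and the control and all other registers are updated to the values that we assigned. These signs thus form an itinerary, which $b$ computes.

\medskip\noindent\textbf{Step 7.} We prove (iii). Let $\Cc=\emptyset$. Start from a restart and run the control and the five word registers, ignoring alarms. By (T3) and the proof of (c), they write $\tau(\emptyset),\tau^2(\emptyset),\dots$ up to the first failed word, and then restart. A restart sets all these registers to fixed values, so we can repeat this finite run periodically over all dates.

Define the registers $X^{j,i}$ from the resulting periodic sequence $y$. They are periodic too. Give each test its true sign, with $+1$ at zero. The proof of (b) uses only \eqref{eq:Xi} and \eqref{eq:written}, so together with (T3) it shows that these signs never give an alarm. They therefore dictate exactly the moves of the periodic run, and form a periodic itinerary.
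\end{proof}

\begin{Remark}
Take $\Cc=\Cc_0$ in Lemma \ref{lm:system}. We obtain piecewise affine contractions of $\R^d$ with rational coefficients that have no periodic orbit, however the points on the switching hyperplanes are assigned to the pieces. In contrast, a contracted rotation of the circle with algebraic parameters has a rational rotation number \cite{LN}.
\end{Remark}

\subsection{Proofs of Theorem \ref{thm:main} and Corollaries \ref{cor:noncomp} and \ref{cor:undec}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Compute $d$ and $K$ by Lemma \ref{lm:system}, and then $\gamma(d,K,\delta)$ by Lemma \ref{lm:realize}. Take the switching system of Lemma \ref{lm:system} for this $\gamma$, and the model that Lemma \ref{lm:realize} associates with it.

If $\Cc\neq\emptyset$, every pure equilibrium computes an itinerary, which computes an element of $\Cc$. Every element of $\Cc$ computes an itinerary, which computes a pure equilibrium. If $\Cc=\emptyset$, the periodic itinerary gives a periodic pure equilibrium.
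\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noncomp}]
Apply Theorem \ref{thm:main} to the set $\Cc_0$ in \eqref{eq:C0}. A computable pure equilibrium would give a computable element of $\Cc_0$, and there is none. Suppose that a computable equilibrium is pure from some date $t_0$ on. Its probabilities are then $0$ or $1$, so its actions from $t_0$ on are computable. By time homogeneity, shifting it by $t_0$ gives a computable pure equilibrium, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undec}]
Given a Turing machine $\mathsf M$, run it in parallel with a description of $\Cc_0$, and halt when either one halts. This describes the empty set if $\mathsf M$ halts, and $\Cc_0$ otherwise. The model of Theorem \ref{thm:main} has a periodic pure equilibrium in the first case, and no computable pure equilibrium in the second. Eventually periodic policies are computable. An algorithm for any of the three questions would therefore decide whether $\mathsf M$ halts.

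The values of a periodic pure policy solve a finite rational linear system, so one can decide whether it is an equilibrium. With a computable bound on the least period, exhaustive search would decide whether a periodic pure equilibrium exists. Hence there is no such bound.
\end{proof}

\end{document}
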